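# An Invariance Principle for Free Random Projection

Claude

*Autonomous unpublished manuscript*

## Abstract

Free random projection (FRP) replaces independent random projections by the $N=n^\ell$ positive words of length $\ell$ in $n\ge2$ Haar orthogonal $d\times d$ matrices. We prove that sums over this strongly dependent family behave like sums over an independent sample, even when $n=2$. Throughout, $d$ is large, $\log_2N\le d^{1/1000}$, and all projections are followed by one common random rotation. For observation dimension at most $d^{1/1000}$, sums of arbitrary bounded measurable functions have asymptotically the moments of independent sums, up to order $d^{1/1000}$. They therefore obey Bernstein's inequality in that range and have the same Gaussian and Poisson limits. For observation dimension up to $d/2$, every square-integrable function has asymptotically the Monte Carlo variance. Generalization bounds follow for small policy classes and for noisy gradient training of networks of any size. The main tool is a correlation bound that decays exponentially in the number of cuts needed to split a tuple of words into repeated pieces.

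## 1 Introduction

An in-context reinforcement learning (RL) agent is often trained on many randomly projected copies of its environments, so that it cannot depend on one encoding of the observations. Standard random projection (RP) draws these projections independently. Hayase, Collins and Inoue (2025) proposed to draw a few orthogonal matrices and use all their products of a given length instead. They showed that longer words lower the effective dimension of an averaged kernel, and they reported gains on benchmarks.

They also noted that the kernel result does not determine performance. They asked for generalization bounds that would explain how the prefix tree of the words interacts with the environment.

Such a bound must handle arbitrary functions of the projection, because the return of a recurrent policy need not be polynomial or even continuous. It must also handle word lengths that grow with the dimension, because the number of words may far exceed $d$. Asymptotic freeness addresses neither point.

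We prove the following, for large $d$, for $\log_2N\le d^{1/1000}$, and with one rotation common to all projections.

1. For observation dimension at most $d^{1/1000}$, correlations between words decay exponentially in a combinatorial *cut number* (Theorem 3.2).
2. In the same range, sums of bounded functions over the word family have asymptotically the moments of independent sums, up to order $d^{1/1000}$ (Theorem 3.3). Bernstein tails and Gaussian and Poisson limits follow (Corollary 3.4).
3. For observation dimension up to $d/2$, every square-integrable function has asymptotically the Monte Carlo variance (Theorem 3.5).
4. Generalization bounds follow for small policy classes and for noisy gradient ascent (Corollary 4.1). We also construct a large class on which RP generalizes and FRP does not (Proposition 4.2).

In this regime, **two generators do the work of stretched-exponentially many independent projections, and the prefix tree has no leading-order effect on the fluctuations of a training average.**

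### 1.1 Related Work

**Words as Sample Points.** Lubotzky, Phillips and Sarnak (1986) distributed points on $S^2$ using words in arithmetic rotations. Bourgain, Rudnick and Sarnak (2016) compare related arithmetic point sets with random ones. Chakraborty and Narayanan (2018) integrate Lipschitz functions using words in a growing number of random rotations. Goldstein et al. (2014) treat arbitrary test sets for one randomly rotated orthonormal basis. Benjamini, Schramm and Sodin (2009) obtain Poisson limits for one-dimensional projections of well-separated points.

**Strong Convergence and Word Measures.** The closest results on words in a fixed number of Haar matrices concern strong convergence in nontrivial representations (Bordenave and Collins, 2020; Magee and de la Salle, 2024; Chen, Garza-Vargas and van Handel, 2024). For the unitary group they give the mean-square rate $N^{-1/2+o(1)}$ on polynomials of degree up to $d^{1/3-o(1)}$. They do not treat arbitrary measurable functions, the exact variance, or the law of the error. Davis (2026) proves Gaussian approximations for traces of words of growing length. Avni et al. (2026) study the mixing of a fixed word, and we use their character bound for Theorem 3.5.

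**Techniques.** Our diagram estimate follows the Weingarten expansions of Magee and Puder (2019). Counting long words through a few exceptional points is familiar from Linial and Puder (2010) and Bordenave and Collins (2023). Smoothing by the spherical Radon transform appears in Klartag and Regev (2011) and Goldstein et al. (2014). The comparison of noisy gradient trajectories follows Mou et al. (2018) and Abbe and Sandon (2020). The new ingredients are the cut-number estimate and its transfer from polynomials to arbitrary functions.

## 2 Preliminaries

### 2.1 Free Random Projection

Let $U_0,U_1,\dots,U_n$ be independent Haar matrices in $\mathrm O(d)$, with $n\ge2$. Let $\Lambda_n^\ell$ be the set of the $N=n^\ell$ words $w=a_{i_1}\cdots a_{i_\ell}$, and put $\lambda(w)=U_{i_1}\cdots U_{i_\ell}$.

Let $\mathcal V_r$ be the set of $d\times r$ matrices with orthonormal columns, which we call frames, and let $\mu$ be its uniform measure. Here $r$ is the observation dimension. With $T_1$ the $d\times r$ rectangular identity, the projections are
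$$M_w=U_0\lambda(w)T_1\in\mathcal V_r,\qquad w\in\Lambda_n^\ell .$$

The common rotation $U_0$ is our one change to the construction of Hayase et al. It preserves all inner products, and hence their kernel. It also makes each $M_w$ exactly uniform. We write $(\widetilde M_w)$ for $N$ independent uniform frames, which is RP.

**Standing assumptions.** The dimension $d$ exceeds an absolute constant, and
$$s:=\lfloor d^{1/1000}\rfloor,\qquad N\le 2^s .$$
In particular $\ell\le s$ and $\log d\le s$. The letters $C,c$ denote positive absolute constants. All functions are measurable, and $\|f\|_p$ refers to $\mu$.

### 2.2 Reinforcement Learning Setup

Fix any distribution of environments with observations of dimension at most $r$. For a policy $\theta$ and a frame $Y$, let $R_\theta(Y)\in[0,1]$ be the expected normalized return when observations are projected by $Y$. Any later scaling or truncation is treated as part of the policy. The training and population objectives are
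$$\widehat R_\theta=\frac1N\sum_wR_\theta(M_w),\qquad \overline R_\theta=\int R_\theta\,d\mu .$$
Their difference is the generalization gap caused by using finitely many projections.

### 2.3 Challenges Posed by Long Words

For $n=2$ the family has $O(d^2)$ degrees of freedom, however large $N$ is. It also satisfies exact relations such as
$$M_{uv}^{\mathsf T}M_{uv'}=M_{u'v}^{\mathsf T}M_{u'v'} .$$
Showing that pairs of projections are independent up to a power of $1/d$ is not enough. Even the variance requires an average correlation below $1/N$, which may be stretched-exponentially small.

## 3 Invariance Principle

### 3.1 Cut Number and Decoupling

Let $\mathbf w=(w_1,\dots,w_q)$ be pairwise distinct words in $\Lambda_n^\ell$. A *position* is a pair $(j,p)\in[q]\times[\ell]$, and it carries the $p$-th letter of $w_j$.

**Definition 3.1 (Cut Number).** Cut the words into consecutive pieces. The cutting is *admissible* if each piece also occurs as a subword starting at a different position, possibly in the same word. The *cut number* $J(\mathbf w)$ is the least number of cuts in an admissible cutting, or $\infty$ if there is none.

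Since the words are distinct, each must be cut, so $J\ge q$. We have $J=\infty$ exactly when some letter occurs only once in the tuple. Otherwise $J\le q\ell$.

**Theorem 3.2 (Decoupling).** *Let $r\le s$, $2\le q\le s$ and $e^{-s}\le\sigma\le1$. Let $f_1,\dots,f_q:\mathcal V_r\to\mathbb R$ have mean zero and $\|f_j\|_2\le\sigma$. If $q>2$, assume also that $|f_j|\le1$. Then for pairwise distinct words,*
$$\Big|\mathbb E\prod_{j=1}^qf_j(M_{w_j})\Big|\le7\,(e\sigma)^q\,d^{-J(\mathbf w)/32}.$$

Each cut thus gains a power of $d$. Lemma C.1 shows that at most $(q\ell)^{3J}N^{q/2}$ tuples have cut number $J$. The gain beats the first factor, and the second is the scale of independent fluctuations.

### 3.2 Sums over the Word Family

Given functions $f_w$, put $S=\sum_wf_w(M_w)$ and $\widetilde S=\sum_wf_w(\widetilde M_w)$.

**Theorem 3.3 (Invariance Principle).** *Let $r\le s$. Let $f_w:\mathcal V_r\to[-1,1]$ have mean zero and $\|f_w\|_2\le\sigma$. For $1\le q\le s$, put $b_q=e^3\max(q,\sigma\sqrt{Nq})$. Then*
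$$|\mathbb ES^q-\mathbb E\widetilde S^q|\le d^{-1/25}\,b_q^q,\qquad|\mathbb E\widetilde S^q|\le b_q^q .$$

**Corollary 3.4.** *Assume the hypotheses of Theorem 3.3.*

*(a) For $1\le t\le s/2$,*
$$\mathbb P\big(|S|>C(\sigma\sqrt{Nt}+t)\big)\le e^{-t}.$$

*(b) Let $d\to\infty$, with all other data allowed to depend on $d$, and put $\nu=\max(1,\sigma\sqrt N)$. If $\widetilde S/\nu$ converges in law, then $S/\nu$ converges to the same limit. In particular:*

- *If $f_w=f$ and $N\|f\|_2^2\to\infty$, then $S/(\sqrt N\|f\|_2)$ is asymptotically standard normal.*
- *If $A\subset\mathcal V_r$, $N\to\infty$ and $N\mu(A)\to t<\infty$, then $\#\{w:M_w\in A\}$ is asymptotically Poisson with mean $t$.*

The Poisson limit applies, for example, to a small neighborhood of a fixed test projection. FRP reaches such a neighborhood with the same limiting probability as RP.

For second moments, boundedness is unnecessary and the observation dimension may be proportional to $d$.

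**Theorem 3.5 (Monte Carlo Variance).** *Let $r\le d/2$. Let $f$ be a square-integrable mean-zero function on $\mathcal V_r$ with values in a separable real Hilbert space. Then*
$$\Big|\,\mathbb E\Big\|\sum_wf(M_w)\Big\|^2-N\|f\|_2^2\,\Big|\le d^{-1/25}N\|f\|_2^2 .$$

The proofs are in Sections B and C.

## 4 Generalization Analysis of FRP

### 4.1 Generalization Bounds

Besides finite policy classes, we consider noisy gradient ascent on any finite number of parameters:
$$\theta_{t+1}=\theta_t+\alpha\Big(\frac1N\sum_wg_{\theta_t}(M_w)+\eta\,\xi_t\Big).$$
Here $\alpha,\eta>0$, and $g_\theta(Y)$ is any update direction with $\|g_\theta(Y)\|\le1$, such as a clipped policy gradient. The $\xi_t$ are independent standard Gaussian vectors, and $\theta_0$ is independent of the matrices. The same matrices are used at every step.

**Corollary 4.1.**

*(a) Let $r\le s$. Fix a finite policy class $\Theta$ and $\varepsilon\in(0,1)$ such that $t=\log(|\Theta|/\varepsilon)$ lies in $[1,s/2]$. With probability at least $1-\varepsilon$, every $\theta\in\Theta$ satisfies*
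$$|\widehat R_\theta-\overline R_\theta|\le C\Big(\sqrt{\frac{t\operatorname{Var}_\mu R_\theta}{N}}+\frac tN\Big).$$

*(b) Let $r\le d/2$. After $T$ steps of noisy gradient ascent,*
$$\mathbb E|\widehat R_{\theta_T}-\overline R_{\theta_T}|\le\frac{1+\sqrt T/\eta}{\sqrt{2N}} .$$
*The laws of $\theta_T$ under FRP and under RP are within total variation distance $\eta^{-1}\sqrt{2T/N}$.*

These bounds have the form known for independent projections. They depend on $n$ and $\ell$ only through $N$.

### 4.2 Impact of Word Length and Capacity

Restrictions of polynomial size are necessary, both in Theorem 3.3 and in Corollary 4.1(a).

**Proposition 4.2.** *Let $n=2$ and $r=1$, with $\ell$ arbitrary.*

*(a) For $f_w(y)=\operatorname{sign}(y_1)$ and even $q$, we have $\mathbb ES^q\ge N^q(12\ell)^{-3d}$. Hence Theorem 3.3 is false if $1/1000$ is replaced by any exponent above $1/2$.*

*(b) There are an environment and a policy class with $\log|\Theta|\le Cd^2\log(2\ell)$ such that FRP always has*
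$$\max_\theta(\widehat R_\theta-\overline R_\theta)\ge1-Ne^{-d/3}.$$
*Under RP, the expected maximal gap of this class is at most $Cd\sqrt{\log(2\ell)/N}$.*

For $N$ of order $d^3$, the gap in (b) tends to one under FRP and to zero under RP.

## 5 Discussion

In the ranges above, FRP is as good a sampler as RP while storing only $n+1$ matrices. It is also no better at leading order, whatever the structure of the environment. This is consistent with the kernel theorem of Hayase et al. When $r$ is proportional to $d$, the spectrum of the averaged kernel depends on $\ell$, but Theorem 3.5 shows that the variance of a training average asymptotically does not.

The results have three limitations.

- The exponent $1/1000$ is not optimized and the required dimension is enormous. Nothing here explains or contradicts experiments at $d=128$.
- The proofs use the common rotation $U_0$.
- Moments beyond the second are controlled only for $r\le s$.

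It also remains open whether the rate in Corollary 4.1(a) persists when $\log|\Theta|$ lies between $d^{1/1000}$ and $d^2$.

# Supplementary Materials

## A Notations and Cited Results

**(F1) Weingarten formula** (Collins and Śniady, 2006). Consider $2k$ entries of independent Haar matrices in $\mathrm O(d)$, with row indices $\mathbf i$ and column indices $\mathbf j$. The expectation of their product is
$$\sum_{\tau,\tau'}\delta_\tau(\mathbf i)\,\delta_{\tau'}(\mathbf j)\,\mathcal G^{-1}(\tau,\tau'),$$
provided $\mathcal G$ is invertible. The sum is over pairings that only pair entries of the same matrix, and $\delta_\tau$ requires paired indices to agree. The matrix $\mathcal G$ is indexed by these pairings, with
$$\mathcal G(\tau,\tau')=d^{\,k-\operatorname{dist}(\tau,\tau')},$$
where $k-\operatorname{dist}(\tau,\tau')$ is the number of cycles of $\tau\cup\tau'$.

Summing over all pairings $\tau'$ gives $\sum_{\tau'}z^{\operatorname{dist}(\tau,\tau')}=\prod_{i<k}(1+2iz)$. So at most $k^{2u}$ pairings lie at distance $u$ from a given one.

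**(F2) Spherical harmonics.** Let $Z_k$ be the Gegenbauer polynomial of degree $k$ for the unit sphere of $\mathbb R^m$, normalized by $Z_k(1)=1$. Let $(z,z')$ be a rotation-invariant random pair on this sphere, and let $f=\sum_kf_k$ be the harmonic expansion of $f\in L^2$. The Funk–Hecke and Laplace formulas state that
$$\mathbb Ef(z)f(z')=\sum_k\|f_k\|_2^2\,\mathbb EZ_k(\langle z,z'\rangle),\qquad Z_k(t)=\mathbb E\big(t+i\sqrt{1-t^2}\,\zeta\big)^k .$$
Here $\zeta$ is a coordinate of a uniform unit vector in $\mathbb R^{m-1}$. For even $K$, $\|\zeta\|_{L^K}\le\sqrt{K/(m-1)}$.

**(F3) Brascamp–Lieb inequality** (Barthe et al., 2011, Theorem 6 and Proposition 9). Let $Y_1,\dots,Y_q\in\mathcal V_r$ with $qr<d$, and let $g$ be a Haar matrix. Then
$$\mathbb E\prod_j|f_j(gY_j)|\le\prod_j\|f_j\|_p,\qquad p=2\Big\|\sum_jY_jY_j^{\mathsf T}\Big\| .$$

**(F4) Character bound** (Avni et al., 2026, Theorem 1.3(2)). For large $d$, every irreducible character $\chi$ of $\mathrm{SO}(d)$ and every $g\in\mathrm{SO}(d)$ satisfy
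$$|\chi(g)|\le\chi(1)^{1-c\log(d/t)/\log d},\qquad t=\max(1,|\operatorname{Tr}g|).$$
This preprint is used only for Theorem 3.5 and Corollary 4.1(b), and is needed only when $r>s$.

## B Proof of Theorem 3.2

Fix $\mathbf w$ and write $J=J(\mathbf w)$. For frames $Y_1,\dots,Y_q$, let $\Gamma=(\Gamma_e)$ list the inner products between columns of different frames. There are $D=\binom q2r^2\le s^4/2$ of them. We first estimate monomials in $\Gamma$, and then reduce arbitrary functions to polynomials.

### B.1 Monomials

Given a partition $\pi$ of the positions, attach an independent Haar matrix to each block. Let $Y_j$ be the product of the matrices at $(j,1),\dots,(j,\ell)$, multiplied on the right by $T_1$. Write $\mathbb E_\pi$ for expectation in this model, and $\pi'\le\pi$ if $\pi'$ refines $\pi$. The actual model is the partition $\pi_{\mathbf w}$ of the positions by letter.

For $I\subset[q]$, let $\pi^I$ be obtained from $\pi$ by turning every position of the words $j\in I$ into a singleton. Define
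$$\Delta\phi=\sum_{I\subset[q]}(-1)^{|I|}\,\mathbb E_{\pi_{\mathbf w}^I}\,\phi(\Gamma).$$

**Lemma B.1.** *Let $\phi$ be a monomial in $\Gamma$ of degree $m\le2s^9$. Then*

*(i) $|\mathbb E_\pi\phi|\le2d^{-m/16}$ for every $\pi\le\pi_{\mathbf w}$;*

*(ii) $|\Delta\phi|\le2d^{-\max(m,J)/16}$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$.

**Step 1: expansion.** Each factor of $\phi$ is an inner product of two vectors, which we call *strands*. Each strand is a product of $\ell$ matrices applied to a basis vector. A *slot* $(x,p)$ is the $p$-th matrix of strand $x$, and it lies over a position. There are $2k$ slots, where $k=m\ell\le2s^{10}$.

Expand $\phi$ in matrix entries. We call the summation indices *junctions*. They are of two kinds.

- An *interior* junction is the column index of $(x,p)$ and the row index of $(x,p+1)$.
- A *central* junction is the common row index of the first slots of the two strands in a factor.

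The column index of the last slot of each strand is fixed.

In (F1), write $\mathcal G=d^k(\mathrm{Id}+\mathcal R)$. The row sums of $\mathcal R$ are at most $e^{k^2/d}-1<1$, so the Neumann series for $\mathcal G^{-1}$ converges absolutely. It expresses $\mathbb E_\pi\phi$ as a sum over *chains* $\boldsymbol\tau=(\tau_0,\dots,\tau_h)$ of pairings of the slots, where $h\ge0$ and consecutive pairings are distinct.

Join row indices according to $\tau_0$ and column indices according to $\tau_h$. The junctions then form $\gamma$ cycles, together with paths ending at fixed indices. Put
$$u=\sum_i\operatorname{dist}(\tau_i,\tau_{i+1}),\qquad t=k-\gamma+u .$$
The chain contributes $(-1)^hd^{-t}$ if the fixed indices agree along each path, and zero otherwise. This contribution does not depend on $\pi$.

Let $\pi(\boldsymbol\tau)$ be the finest partition of the positions in which slots paired by any $\tau_i$ lie over the same block. The chain occurs in $\mathbb E_\pi\phi$ exactly when $\pi(\boldsymbol\tau)\le\pi$. Let $\kappa(\pi')$ be the total contribution of the chains with $\pi(\boldsymbol\tau)=\pi'$. Then
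$$\mathbb E_\pi\phi=\sum_{\pi'\le\pi}\kappa(\pi').\tag{B.1}$$

**Step 2: few junctions are broken.** Give central junctions weight $1$ and interior junctions weight $1/2$. The total weight is $m+m(\ell-1)=k$.

Column indices are joined only to column indices, so each cycle contains an even number of interior junctions. Its weight is therefore a positive integer. A cycle of weight one consists of one central junction or of two interior junctions. It follows that $k-\gamma$ is at least half the total weight outside the cycles of weight one. Hence at most $4(k-\gamma)$ junctions lie outside these cycles.

Call a slot *regular* if it has the same partner in every $\tau_i$. A cycle of $\tau_i\cup\tau_{i+1}$ with $2a\ge4$ slots adds $a-1\ge a/2$ to the distance. So at most $4u$ slots are irregular.

Call a junction *broken* if it lies outside the cycles of weight one or touches an irregular slot. Each slot touches at most two junctions. Therefore
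$$\#\{\text{broken junctions}\}\le4(k-\gamma)+8u\le8t.\tag{B.2}$$

Unbroken junctions have the following two properties, in every pairing of the chain.

- At an unbroken central junction, the two first slots are paired with each other.
- Suppose the junction between $(x,p)$ and $(x,p+1)$ is unbroken, and $(x,p)$ is paired with $(x',p')$. Then $(x,p+1)$ is paired with $(x',p'+1)$.

**Step 3: counting chains.** From now on, consider only chains with $\pi(\boldsymbol\tau)\le\pi_{\mathbf w}$. Paired slots then carry the same letter.

If a factor of $\phi$ had no broken junction, Step 2 would pair its two strands slot by slot. This is impossible, since they spell distinct words. Hence $m\le8t$.

Fix $t$. There are at most $(2k)^{8t}$ choices for the set of broken interior junctions. These junctions split the strands into at most $2m+8t\le24t$ segments. By Step 2, $\tau_0$ is determined by the partners of the first slots of the segments. These can be chosen in at most $(2k)^{24t}$ ways.

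Given $\tau_0$, the rest of the chain has at most $\sum_{u\le t}(2k^2)^u\le(2k)^{2t}$ choices. The number of chains with a given $t$ is therefore at most
$$(2k)^{34t}\le(4s^{10})^{34t}\le d^{\,t/2}.$$
Consequently, for any $t_0>0$, the chains with $t\ge t_0$ contribute at most $2d^{-t_0/2}$ in total absolute value. Taking $t_0=m/8$ proves (i).

**Step 4: singletons cancel.** Suppose that $(j,p)$ is a singleton of $\pi$. In every model $\pi'\le\pi$, the frame $Y_j$ is then uniform and independent of the others. Thus
$$\mathbb E_{\pi'}\phi=\mathbb E_{(\pi')^{\{j\}}}\phi\qquad\text{for all }\pi'\le\pi .$$
Insert (B.1) and apply Möbius inversion on the partitions below $\pi$. We obtain $\kappa(\pi)=0$ unless all positions of word $j$ are singletons of $\pi$.

On the other hand, inserting (B.1) in the definition of $\Delta$ cancels every partition in which some word consists entirely of singletons. Combining these two facts,
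$$\Delta\phi=\sum_{\substack{\pi\le\pi_{\mathbf w}\\ \pi\text{ has no singleton}}}\kappa(\pi).$$

**Step 5: an admissible cutting.** Take a chain in this last sum. Cut each word $w_j$ wherever one of its strands has a broken interior junction. By (B.2), there are at most $8t$ cuts. We claim that this cutting is admissible.

A one-letter piece occurs elsewhere because its position is not a singleton. For a longer piece, all slots over it are regular. Its first position is not a singleton, so some slot over it is paired with a slot over a different position. Step 2 propagates this pairing along the whole piece. The piece therefore also occurs starting at that other position.

Thus $J\le8t$. Step 3 with $t_0=\max(m,J)/8$ proves (ii). ∎

### B.2 Arbitrary Functions

For a Haar matrix $g$, define
$$\Phi(\Gamma)=\mathbb E\prod_jf_j(gY_j).$$
This depends only on $\Gamma$, because tuples with equal Gram matrices differ by an orthogonal map. Under the hypotheses of Theorem 3.2 we have $|\Phi|\le1$.

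Put $\delta=s^{-3}$ and $\mathcal Q=[-\delta,\delta]^D$. For $\Gamma\in\mathcal Q$, the full $qr\times qr$ Gram matrix $G$ satisfies $\|G-\mathrm{Id}\|\le qr\delta\le1/s$. In particular, every point of $\mathcal Q$ is realized by frames.

**Lemma B.2.** *There is a polynomial $P=\sum_\alpha c_\alpha\Gamma^\alpha$ of degree at most $s^9$ such that*
$$\sup_{\mathcal Q}|\Phi-P|\le e^{-s^5},\qquad\sum_\alpha|c_\alpha|\,d^{-|\alpha|/32}\le3\min\big(1,(e\sigma)^q\big).$$

*Proof.* Put $K=2s^5$.

**Step 1: one variable.** Fix all coordinates of $\Gamma\in\mathcal Q$ except $\Gamma_e$. We show that $\Phi$ is within $2^{-K}$ of a polynomial of degree at most $K$ in $\Gamma_e$.

Let $z$ be one of the two columns involved in $e$, belonging to the rotated frame $gY_j$. Let $W$ collect the other columns of that frame, and let $X$ collect the columns of all other rotated frames. Gram–Schmidt orthonormalization gives
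$$X=WA+QB,\qquad z=Q\beta+\sqrt{1-|\beta|^2}\,\xi,$$
where $(W,Q,\xi)$ is a uniform orthonormal frame.

The deterministic matrices $A$ and $B$ do not depend on $\Gamma_e$. The matrix $B^{\mathsf T}B$ is a Schur complement of a principal submatrix of $G$, so $B^{\mathsf T}B\succeq(1-1/s)\mathrm{Id}$. Since $B^{\mathsf T}\beta=X^{\mathsf T}z$, the vector $\beta$ is affine in $\Gamma_e$, and $|\beta|^2\le2qr\delta^2\le1/8$.

Write $\Phi=\mathbb E[H(W,Q)\,f_W(z)]$. Here $f_W$ is $f_j$ regarded as a function on the unit sphere of $W^\perp$, and $H$ is the product of the other $f_i$. The function $H$ does not depend on $\Gamma_e$, and $\mathbb EH^2\le1$.

Split $f_W=f_W^{\le K}+f_W^{>K}$ by harmonic degree. Averaging $f_W^{\le K}(z)$ over $\xi$ removes the odd powers of $\sqrt{1-|\beta|^2}$. This part therefore contributes a polynomial of degree at most $K$ in $\Gamma_e$.

For the remainder, let $z'$ be formed from a conditionally independent copy $\xi'$ of $\xi$ given $(W,Q)$. Put $\omega=\langle z,z'\rangle$, so that $|\omega|\le1/8+|\langle\xi,\xi'\rangle|$. The quantity $\omega+i\sqrt{1-\omega^2}\,\zeta$ has modulus at most $\min(1,|\omega|+|\zeta|)$. Hence, for every $k>K$, (F2) gives
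$$|\mathbb EZ_k(\omega)|\le\mathbb E(|\omega|+|\zeta|)^K\le\Big(\frac18+2\sqrt{2K/d}\Big)^K\le4^{-K}.$$
Apply the Funk–Hecke formula conditionally on $W$. It yields
$$\mathbb E\big(\mathbb E_\xi f_W^{>K}(z)\big)^2=\mathbb E\,f_W^{>K}(z)f_W^{>K}(z')\le4^{-K}\|f_j\|_2^2 .$$
By Cauchy–Schwarz, the remainder contributes at most $2^{-K}$ to $\Phi$.

**Step 2: all variables.** Let $I_e$ denote interpolation in $\Gamma_e$ at the $K+1$ Chebyshev nodes of $[-\delta,\delta]$. Its norm on bounded functions is at most $K+1$. Step 1 gives
$$\sup_{\mathcal Q}|\Phi-I_e\Phi|\le(K+2)2^{-K}.$$
Put $P=(\prod_eI_e)\Phi$, which has degree at most $DK\le s^9$. Telescoping over the variables gives
$$\sup_{\mathcal Q}|\Phi-P|\le D(K+2)^D2^{-K}\le e^{-s^5}.$$

**Step 3: coefficients.** If $q=2$, Cauchy–Schwarz gives $|\Phi|\le\sigma^2$. If $q>2$, we use (F3) on $\mathcal Q$ with $p=2\|G\|\le2+2/s$. Since $|f_j|\le1$ and $\sigma\ge e^{-s}$,
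$$\|f_j\|_{2+2/s}\le\sigma^{1-1/s}\le e\sigma .$$
In both cases $|\Phi|\le(e\sigma)^q$ on $\mathcal Q$. As $\sigma^q\ge e^{-s^2}$, it follows that
$$\sup_{\mathcal Q}|P|\le\tfrac32\min\big(1,(e\sigma)^q\big).$$

Markov's inequality for polynomial derivatives, applied in each variable, gives $|c_\alpha|\le(K^2/\delta)^{|\alpha|}\sup_{\mathcal Q}|P|$. Moreover $DK^2/\delta\le2s^{17}=o(d^{1/32})$. Therefore
$$\sum_\alpha|c_\alpha|d^{-|\alpha|/32}\le\big(1-K^2\delta^{-1}d^{-1/32}\big)^{-D}\sup_{\mathcal Q}|P|\le2\sup_{\mathcal Q}|P| .\qquad∎$$

*Proof of Theorem 3.2.* If $J=\infty$, some letter occurs only once. One of the frames is then uniform and independent of the others, so the expectation is zero.

Suppose that $J\le q\ell\le s^2$. Averaging over $U_0$ gives $\mathbb E\prod_jf_j(M_{w_j})=\mathbb E_{\pi_{\mathbf w}}\Phi$. This equals $\Delta\Phi$, because each term with $I\ne\emptyset$ contains an independent factor of mean zero.

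For $\pi\le\pi_{\mathbf w}$, Lemmas B.1(i) and B.2 give
$$\mathbb P_\pi(\Gamma\notin\mathcal Q)\le2D\big(d^{-1/16}/\delta\big)^{2s^9}\le e^{-4s^5},\qquad\mathbb E_\pi P^2\le18 .$$
By Cauchy–Schwarz off $\mathcal Q$, we get $\mathbb E_\pi|\Phi-P|\le2e^{-s^5}$.

Now apply Lemma B.1(ii), using $\max(m,J)\ge(m+J)/2$:
$$|\Delta\Phi|\le2d^{-J/32}\sum_\alpha|c_\alpha|d^{-|\alpha|/32}+2^{q+1}e^{-s^5}\le7(e\sigma)^qd^{-J/32}.$$
The last inequality uses $\sigma^q\ge e^{-s^2}$ and $d^{-J/32}\ge e^{-s^3}$. ∎

## C Proofs for Sums over the Word Family

**Lemma C.1.** *Let $2\le a\le s$. At most $(a\ell)^{3J}N^{a/2}$ tuples of $a$ distinct words have a given finite cut number $J$. Consequently,*
$$\sum_{\mathbf w}d^{-J(\mathbf w)/32}\le2N^{a/2}d^{-a/40}.$$

*Proof.* Choose the $J$ cuts. For each of the $J+a\le2J$ pieces, choose the start of another occurrence. There are at most $(a\ell)^{3J}$ such choices.

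Each choice forces the letter at every position to equal the letter at some other position. At most $a\ell/2$ letters remain free, which leaves at most $n^{a\ell/2}=N^{a/2}$ tuples.

Finally, $(a\ell)^3d^{-1/32}\le s^6d^{-1/32}\le d^{-1/40}$. Summing over $J\ge a$ gives the second claim. ∎

*Proof of Theorem 3.3.* We may assume $N^{-1/2}\le\sigma\le1$, since this adjustment does not increase $b_q$. Put $\nu=\sigma\sqrt N$.

Expand $S^q$, and group the $q$ factors into blocks according to which words coincide. A block of size $m$ with word $w$ gives $f_w^m(M_w)$. Write
$$f_w^m=\int f_w^m\,d\mu+h .$$
The mean vanishes for $m=1$ and has absolute value at most $\sigma^2$ for $m\ge2$. The centered part satisfies $|h|\le2$ and $\|h\|_2\le\sigma$.

Multiply out, and call a block *marked* if its centered part is chosen. Consider a partition of $[q]$ with $a$ marked blocks and $b$ unmarked blocks. We may assume that the unmarked blocks have size at least two. We sum its contribution over distinct words.

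- The terms with $a=0$ add up to $\mathbb E\widetilde S^q$. Each partition contributes at most $\nu^{2b}$ in absolute value.
- The terms with $a=1$ vanish, since each $M_w$ is uniform.
- For $a\ge2$, apply Theorem 3.2 to the functions $h/2$, and then Lemma C.1. The contribution is at most
$$14\,(2e\,d^{-1/40})^a\,\nu^{a+2b}\le d^{-1/25}\nu^{a+2b}.$$

It remains to sum $\nu^{a+2b}$ over marked partitions. By the exponential formula, this sum equals
$$q!\,[x^q]\exp\big(\nu(e^x-1)+\nu^2(e^x-1-x)\big).$$
For any $0<x\le1$, it is at most $q^qx^{-q}\exp(2\nu x+\nu^2x^2)$. Taking $x=\min(1,\sqrt q/\nu)$ bounds it by $b_q^q$. Both assertions follow. ∎

*Proof of Corollary 3.4.* For (a), choose an even $q\in[t,t+2)$, so that $q\le\min(3t,s)$. Then $\mathbb ES^q\le2b_q^q$, and hence $\mathbb P(|S|>2e\,b_q)\le e^{-q}$.

For (b), the $q$-th moment of $\widetilde S/\nu$ is bounded by $(e^3q)^q$ for each fixed $q$ and large $d$. These moments therefore converge to those of the limit law, which they determine by Carleman's criterion. By Theorem 3.3, the moments of $S/\nu$ have the same limits. The two examples follow from the classical limit theorems for $\widetilde S$, taking $f=1_A-\mu(A)$ in the second. ∎

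*Proof of Theorem 3.5.* By summing over coordinates, we may take $f$ real-valued. For $w\ne w'$, put $A=\lambda(w)^{\mathsf T}\lambda(w')$. Its law is invariant under conjugation.

Decompose the function $g\mapsto f(gT_1)$ into isotypic components $f_\varrho$ under $\mathrm O(d)$. Averaging over $U_0$ and applying Schur's lemma gives
$$\mathbb Ef(M_w)f(M_{w'})=\sum_\varrho\|f_\varrho\|_2^2\,a_\varrho(w,w'),\qquad a_\varrho(w,w')=\frac{\mathbb E\chi_\varrho(A)}{\chi_\varrho(1)} .$$
The numbers $a_\varrho$ do not depend on $r$. It suffices to prove
$$\sum_{w\ne w'}|a_\varrho(w,w')|\le d^{-1/25}N\tag{C.1}$$
for every nontrivial $\varrho$ occurring in $L^2(\mathcal V_r)$. By the classical branching rule (Goodman and Wallach, 2009), these are the representations whose Young diagram has $k$ rows, with $1\le k\le r$. All of them are real.

**Case $k\le s$.** Here $\varrho$ occurs in $L^2(\mathcal V_s)$. Apply Theorem 3.2, with $q=2$ and $\sigma=1$, to a unit vector in that component. This gives $|a_\varrho(w,w')|\le7e^2d^{-J(w,w')/32}$. By Lemma C.1, the sum in (C.1) is at most $14e^2d^{-1/20}N\le d^{-1/25}N$.

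**Case $s<k\le d/2$.** Each irreducible constituent of $\varrho$ restricted to $\mathrm{SO}(d)$ has a highest weight with $k$ nonzero entries. Counting the Weyl orbit of this weight shows that the constituent has dimension at least
$$\binom{\lfloor d/2\rfloor}{k}2^{k-1}\ge d^{s/2}.$$

Let $h$ be an independent Haar matrix in $\mathrm O(d)$, and put $B=AhAh^{\mathsf T}\in\mathrm{SO}(d)$. Jensen's inequality and Schur's lemma give
$$a_\varrho^2\le\mathbb E\Big(\frac{\chi_\varrho(A)}{\chi_\varrho(1)}\Big)^2=\mathbb E\,\frac{\chi_\varrho(B)}{\chi_\varrho(1)} .$$

We next show that $\operatorname{Tr}B$ is rarely large. Each diagonal entry of $A$ has the law of a coordinate of $\Gamma$. By convexity and Lemma B.1(i), $\mathbb E(\operatorname{Tr}A/d)^{2s}\le2d^{-s/8}$. Hence
$$\mathbb P(|\operatorname{Tr}A|>d^{0.99})\le2d^{-s/10}.$$

Fix $A$ with $|\operatorname{Tr}A|\le d^{0.99}$. On either component of $\mathrm O(d)$, the map $h\mapsto\operatorname{Tr}B$ has mean $(\operatorname{Tr}A)^2/d\le d^{0.98}$. It is $2\sqrt d$-Lipschitz in the Frobenius norm. On $\mathrm{SO}(d)$, an $L$-Lipschitz function deviates from its mean by $x$ with probability at most $2e^{-cdx^2/L^2}$ (Meckes, 2019). Thus $|\operatorname{Tr}B|\le d^{0.99}$ except with probability $2e^{-d}$.

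Applying (F4) to each constituent now gives
$$a_\varrho^2\le d^{-cs/200}+2d^{-s/10}+2e^{-d}\le(Nd)^{-2},$$
since $N\le2^s$ and $d$ is large. The sum in (C.1) is then at most $N/d$. ∎

## D Proofs for the Generalization Analysis

*Proof of Corollary 4.1.* Part (a) follows from Corollary 3.4(a), applied to $R_\theta-\overline R_\theta$, and a union bound.

For (b), let $P_U$ be the law of the training trajectory given the matrices. Let $P_*$ be its law when the empirical direction $\widehat g_\theta=N^{-1}\sum_wg_\theta(M_w)$ is replaced by $\overline g_\theta=\int g_\theta\,d\mu$. The chain rule for relative entropy gives
$$D_{\mathrm{KL}}(P_*\|P_U)=\frac1{2\eta^2}\sum_{t<T}\mathbb E_{P_*}\|\widehat g_{\theta_t}-\overline g_{\theta_t}\|^2 .$$
The law $P_*$ does not depend on the matrices. By Theorem 3.5, the right side therefore has expectation at most $T/(N\eta^2)$. Pinsker's inequality yields
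$$\mathbb E\,d_{\mathrm{TV}}(P_*,P_U)\le\eta^{-1}\sqrt{T/(2N)} .$$

When $\theta_T$ is drawn from $P_*$, Theorem 3.5 bounds the expected gap by $1/\sqrt{2N}$. The gap lies in $[0,1]$, so adding the total variation distance proves the first claim. The same distance bound holds for RP, and the triangle inequality proves the second claim. ∎

*Proof of Proposition 4.2.* (a) A spherical cap of Euclidean radius $\epsilon\le1$ has measure at least $(\epsilon/3)^d$. So with probability at least $(12\ell)^{-3d}$, each of $U_0,U_1,U_2$ moves $e_1$ by at most $1/(4\ell)$. On this event $|M_w-e_1|\le1/2$ for every $w$, and $S=N$. This proves the moment bound.

Now take $\ell$ and an even $q$ of order $d^\gamma$, with $1/2<\gamma<1$. Then $N^q(12\ell)^{-3d}>2b_q^q$ for large $d$, which contradicts the conclusion of Theorem 3.3.

(b) Take a net of $\mathrm O(d)$ of radius $1/(2\ell+2)$ in operator norm, with at most $(C\ell)^{d^2}$ elements. Let $\Theta$ consist of all triples from the net. For $\theta\in\Theta$, let $A_\theta$ be the set of unit vectors within distance $1/2$ of one of the $N$ projections generated by $\theta$. The standard cap bound gives $\mu(A_\theta)\le Ne^{-d/3}$.

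Consider a one-step environment with the constant scalar observation $1$ and two actions, with rewards $0$ and $1$. Policy $\theta$ takes the rewarded action exactly when its projected observation lies in $A_\theta$. Thus $R_\theta=1_{A_\theta}$.

For the triple $\theta$ nearest to $(U_0,U_1,U_2)$, every $M_w$ lies in $A_\theta$. Hence $\widehat R_\theta=1$, while $\overline R_\theta\le Ne^{-d/3}$. The bound for RP follows from Hoeffding's inequality and a union bound. ∎
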